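# Does Spectral Clustering Find Sparse Cuts of the Data Density? A Threshold at Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous form of Shi–Malik spectral clustering thresholds an eigenfunction weighted by the square of the data density $\rho$. Chu, Miller and Walkington proved a square-root guarantee for this method on mixtures of Laplace distributions, with cuts measured by $\rho^2$. We determine how much of that guarantee survives when cuts are measured by $\rho$ itself.

Suppose a Laplace mixture has a cut of isoperimetry $\varepsilon$. We show that, in the worst case, the best threshold cut of the Shi–Malik eigenfunction has isoperimetry $\varepsilon^{1/6+o(1)}$ in dimension two, $(\log 1/\varepsilon)^{-3/2+o(1)}$ in dimension three, and $\Theta(1)$ in every higher dimension. From dimension four on, no choice of threshold has a guarantee that tends to zero with $\varepsilon$.

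The lower bounds come from mixtures built out of interlocking trees, which carry much of the data but are almost invisible to $\rho^2$. The matching upper bounds come from new Cheeger inequalities that connect $\rho^2$ to $\rho$.

## 1 Introduction

Shi–Malik clustering [SM00] splits a data set by thresholding an eigenvector of a geometric graph. For many samples from a density $\rho$, this eigenvector is modeled by the fundamental eigenfunction of $\rho^2$ [GS18]. The square appears because both the number of points in a region and their degrees are proportional to $\rho$.

Chu, Miller and Walkington [CMW23] analyzed this model using a Cheeger–Buser inequality for densities. If $\rho$ is a Laplace mixture and $\rho^2$ has a cut of isoperimetry $\varepsilon\le1$, they show that continuous Shi–Malik clustering cuts $\rho^2$ with isoperimetry $O_d(\sqrt\varepsilon)$. They offer this as evidence that the method finds good clusters of such mixtures.

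The data, however, follow $\rho$. The fraction of points on one side of a cut is its $\rho$-mass, and the fraction close to the cut is governed by its $\rho$-perimeter. Can the guarantee be improved to a statement about $\rho$?

**Our Contribution:** We show that it can in dimensions two and three, with necessary losses that we determine up to $o(1)$ in the exponent. It cannot in any higher dimension. For $d\ge4$ we construct Laplace mixtures with arbitrarily sparse balanced hyperplane cuts, for which *every* threshold cut of *every* Shi–Malik eigenfunction has isoperimetry bounded away from zero.

Like [CMW23], we work in the continuous model. Our lower bounds cover every rule for choosing the threshold. Our upper bounds apply when the threshold is chosen by its $\rho$-isoperimetry.

### 1.1 Road Map

The rest of Section 1 states the results and discusses past work. Section 2 proves the upper bound in the plane. Section 3 explains the counterexample and the role of dimension three. Section 4 lists open questions. Appendix A proves two analytic tools, Appendix B proves the lower bounds, and Appendix C proves the upper bound in dimension three.

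### 1.2 Definitions

Throughout, $d\ge2$ is fixed and implicit constants may depend on $d$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R^d,dx)$.

**Definition 1.1.** A **Laplace mixture** is a finite sum $\rho(x)=\sum_iw_ie^{-|x-z_i|}$ with $w_i>0$ and $z_i\in\mathbb R^d$.

The ratios below are unchanged when $\rho$ is multiplied by a constant, so we do not normalize it.

**Definition 1.2.** Let $\rho(S)=\int_S\rho$ and $\operatorname{Per}(S)=\int\rho\,d|D1_S|$. The **isoperimetry** of $S$ and the **isoperimetric constant** of $\rho$ are
$$\Phi_\rho(S)=\frac{\operatorname{Per}(S)}{\min(\rho(S),\rho(S^c))},\qquad \Phi_\rho=\inf_S\Phi_\rho(S).$$
Both sides of a cut are required to have positive mass.

**Definition 1.3.** Let
$$\lambda=\inf\Big\{\|\rho\nabla f\|^2/\|\rho f\|^2:\ \textstyle\int\rho^2f=0\Big\}.$$
A minimizer $u$ is a **Shi–Malik eigenfunction**. A **threshold cut** of $u$ is a set $S$ with $\{u>t\}\subseteq S\subseteq\{u\ge t\}$ for some $t$.

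The continuous Shi–Malik cut of [CMW23] is the threshold cut that minimizes $\Phi_{\rho^2}(S)$.

**Definition 1.4.** Let $\Psi(u)$ be the infimum of $\Phi_\rho(S)$ over threshold cuts of $u$. The **worst-case guarantee** $W_d(\varepsilon)$ is the supremum of $\Psi(u)$ over Laplace mixtures on $\mathbb R^d$ with $\Phi_\rho\le\varepsilon$ and their Shi–Malik eigenfunctions.

### 1.3 Main Theorems: Counterexamples and Mixed Cheeger–Buser

**Theorem 1.5 (Optimal Guarantee).** *As $\varepsilon\to0$,*
$$W_2(\varepsilon)=\varepsilon^{1/6+o(1)},\qquad W_3(\varepsilon)=(\log1/\varepsilon)^{-3/2+o(1)},\qquad W_d(\varepsilon)=\Theta(1)\quad(d\ge4).$$

The lower bounds are the core of the paper. To state them, put
$$\gamma_k=\begin{cases}2^{-k/2}/k,&d=2,\\ k^{-3/2},&d=3,\\ 1,&d\ge4.\end{cases}$$

**Theorem 1.6 (Mixtures with No Good Threshold).** *Fix $\beta\in(2,3)$. For every large $K$ and $N=2^K$, there is a Laplace mixture on $\mathbb R^d$ with $N^{O(1)}$ components that has the following properties. Constants depend only on $d$ and $\beta$.*

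1. *$\Phi_\rho\lesssim K^6N^{-\beta}$.*
2. *Some hyperplane has a constant fraction of the mass on each side and has isoperimetry $O(1/N)$.*
3. *A Shi–Malik eigenfunction exists, and every such eigenfunction satisfies $\Psi(u)\gtrsim\gamma_K$.*

**Theorem 1.7 (Mixed Cheeger–Buser).** *Let $\rho$ be a Laplace mixture with $\Phi_\rho$ below a constant depending on $d$. Then*
$$\lambda\lesssim\Phi_\rho^{4/(d+2)}.$$
*A Shi–Malik eigenfunction exists, and every such eigenfunction satisfies $\Psi(u)\lesssim1$. If $d=2$, then $\Psi(u)\lesssim\lambda^{1/6}$. If $d=3$, then $\Psi(u)\lesssim_\eta(\log1/\lambda)^{-3/2+\eta}$ for every $\eta>0$.*

*Proof (of Theorem 1.5).* Theorem 1.7 gives the upper bounds. For the lower bounds, take the least large $K$ for which the bound in Theorem 1.6(1) is at most $\varepsilon$. Then $N=\varepsilon^{-1/\beta+o(1)}$, which settles $d\ge3$. For $d=2$ it gives $W_2(\varepsilon)\ge\varepsilon^{1/(2\beta)+o(1)}$, and $\beta$ can be arbitrarily close to $3$. ∎

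#### 1.3.1 Consequences for Continuous Spectral Clustering

**Corollary 1.8.** *For each $d\ge4$ there are Laplace mixtures with $\Phi_\rho\to0$ whose continuous Shi–Malik cuts $A$ satisfy $\Phi_\rho(A)\gtrsim1$. A bound $\Phi_\rho(A)\lesssim\Phi_\rho^{c}$ fails for every $c>0$ when $d=3$, and for every $c>1/6$ when $d=2$.*

*Proof.* The set $A$ is a threshold cut, so Theorem 1.6 applies. ∎

By [CMW23, Section 1.3.1], the spectral cut weighted by $\rho$ instead of $\rho^2$ has isoperimetry $O(\sqrt{\Phi_\rho})$ on the same mixtures. That weighting corresponds to the Coifman–Lafon normalization with parameter $1/2$ [CL06]. Our examples therefore separate two standard graph normalizations.

### 1.4 Past Work and Contributions

#### 1.4.1 Spectral Clustering on Densities

The closest work is [CMW23] and its predecessor [CMWW20]. Both contain bad examples for spectral cuts, based on valleys where the density nearly vanishes. The square-root trough of [CMW23] has unbounded variation on unit balls, so it lies outside the class covered by their unweighted guarantee. Our examples lie inside that class, in the family they single out as favorable.

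The papers [SWY15, GHH21] analyze spectral embeddings of well-separated mixtures whose components are hard to split. Hoffmann, Hosseini, Oberai and Stuart [HHOS22] compare different powers of the density for data near two separated clusters. We make no assumption on cluster structure. The $\rho$-perimeter was connected to graph cuts in [NBN06].

#### 1.4.2 Lower Bounds and Analytic Tools

**For Graphs:** Guattery and Miller [GM98] constructed graphs whose sparse cuts are missed by every threshold of the second eigenvector; see also [PLB26]. When the eigenvector and the objective use the same weights, Cheeger's inequality limits the loss to a square root. Our lower bounds exceed that limit in every dimension $d\ge2$.

**For Localized Operators:** The Buser half of Theorem 1.7 adapts an argument used to compare $\ell^p$ lower bounds of localized matrices [ABK08, Tes10, SS19]. That argument replaces a test function by a localized one, so it says nothing about the level sets of the original function.

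**Other Tools:** We use the Lyapunov function method [BBCG08], Agmon's weighted estimates [Agm82], and Stampacchia's truncations [Sta65]. The scale-by-scale count in Section 3 resembles the dyadic tree estimate in branched transport [Xia03].

## 2 A simple proof of mixed Cheeger–Buser in two dimensions

This section proves all of Theorem 1.7 except the logarithmic bound for $d=3$.

### 2.1 Preliminaries

An eigenfunction satisfies $\int\rho^2\nabla u\cdot\nabla f=\lambda\int\rho^2uf$. Let $F$ be $u-t$ or $(u-t)_+$, and let $\chi$ be bounded and Lipschitz. Taking $f=\chi^2F$ gives
$$\|\rho\nabla(\chi F)\|^2=\|\rho F\nabla\chi\|^2+\lambda\int\rho^2\chi^2uF.\tag{2.1}$$

When $\lambda$ is small, Lemma A.2 shows that $u$ exists and $\rho u\in L^1$. Choose the sign of $u$ so that $\{u>0\}$ has at most half of the $\rho$-mass. Put $\psi=\rho u_+$ and $g=\rho|\nabla u_+|$. The coarea and layer-cake formulas give
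$$\Psi(u)\le\int g\Big/\int\psi.\tag{2.2}$$

For a unit lattice cube $q$, let $p_q=\sup_q\psi$. For a union $Q$ of such cubes, define
$$m(Q)=\sum_{q\subseteq Q}p_q,\qquad e(Q)=\int_Qg^2.$$
Write $3Q$ for the concentric triple of a cube $Q$. Since $\log\rho$ is $1$-Lipschitz, local boundedness of subsolutions [HL11, Theorem 4.1] gives $\sup_qu_+\lesssim\int_{3q}u_+$. Hence $\sum_qp_q\lesssim\int\psi$.

### 2.2 The Cheeger inequality

**Lemma 2.1.** *A lattice cube $Q$ of side $\ell$ satisfies $e(Q)\lesssim(\ell^{-3}+\lambda)\,m(3Q)^2$.*

*Proof.* Divide $3Q\setminus Q$ into $\ell$ concentric shells of unit thickness. At least half of the shells $\Sigma$ have $m(\Sigma)\le2m(3Q)/\ell$. Let $\chi$ fall from $1$ to $0$ in equal steps across these shells, so that $|\nabla\chi|\le2/\ell$. Since $\int_\Sigma\psi^2\le m(\Sigma)^2$, we get $\|\psi\nabla\chi\|^2\le16\,m(3Q)^2/\ell^3$. Now apply (2.1) with $F=u_+$. ∎

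Tile space by cubes of side $\ell$. Cauchy–Schwarz and Lemma 2.1 give
$$\int g\le\sum_Q\ell^{d/2}e(Q)^{1/2}\lesssim\big(\ell^{(d-3)/2}+\ell^{d/2}\sqrt\lambda\big)\int\psi.\tag{2.3}$$
With $\ell=1$, this proves $\Psi(u)\lesssim1$. With $d=2$ and $\ell=\lceil\lambda^{-1/3}\rceil$, it proves $\Psi(u)\lesssim\lambda^{1/6}$.

### 2.3 The Buser inequality

Let $S$ have small isoperimetry $\Phi$. Let $h$ be the convolution of $1_S$ with a fixed smooth mollifier supported in the unit ball, and put $F=(h-\frac12)_+$. We have $\int\rho|h-1_S|\lesssim\operatorname{Per}(S)$ and $F\ge\frac121_S-|h-1_S|$. Thus $\int\rho F\ge\rho(S)/4$, and $\operatorname{Per}(S)\le4\Phi\int\rho F$.

Tile space by cubes of side $\ell\ge1$. Take cutoffs $\chi_Q$ equal to $1$ on $Q$, supported in $3Q$, with gradient at most $1/\ell$. By Minkowski's inequality, $\|\rho\nabla h\|_{L^2(3Q)}$ is at most a constant times the perimeter of $S$ in $5Q$. Therefore
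$$\sum_Q\|\rho\nabla(\chi_QF)\|\lesssim\operatorname{Per}(S)+\frac1\ell\sum_Q\|\rho F\|_{L^2(Q)}\lesssim\Big(\Phi\ell^{d/2}+\frac1\ell\Big)\sum_Q\|\rho\chi_QF\|.$$
Take $\ell=\Phi^{-2/(d+2)}$. Some $\chi_QF$ has Rayleigh quotient $O(\Phi^{4/(d+2)})$. The same argument applies to $S^c$ and $(\frac12-h)_+$. The two resulting functions are nonzero on disjoint sets, so a mean-zero combination of them proves $\lambda\lesssim\Phi^{4/(d+2)}$. ∎

## 3 Technique for the counterexample in $d$ dimensions

This section is an informal guide to Appendices B and C.

Regard $u$ as a voltage. A mixture component of weight $w$ holds data mass about $w$ and has conductance about $w^2$. Many light components can therefore hold most of the data while conducting very little.

Arrange components along two disjoint trees whose leaves, each of weight $\omega$, occur in nearby pairs throughout a cube. Hold the trees at different voltages. Any threshold between these voltages separates most of the pairs. Its perimeter is then comparable to the total mass of the leaves.

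The branches must conduct well enough to keep each tree at a nearly constant voltage. A branch of length $\ell$ and weight $w$ that serves $\ell^d$ leaves needs $w^2/\ell\gtrsim\ell^d\omega^2$. Its mass, relative to the leaves it serves, is then at least of order
$$\frac{\ell w}{\ell^d\omega}\approx\ell^{(3-d)/2}.$$
For $d=2$, the trunk dominates. For $d\ge4$, the leaves dominate and the cut has constant isoperimetry. For $d=3$, all $K$ generations matter equally. Their resistances add, so each must be heavier by a factor $\sqrt K$, for a total factor $K^{3/2}$.

One pair of trees handles only one range of thresholds. To handle all of them, we attach pairs of geometrically increasing size to a long path, which we call the spine. The spine determines the voltages, and consecutive pairs cover overlapping ranges.

The upper bound in dimension three reverses this count. Inequality (2.3) gains nothing at any one scale. We show that different scales must use different parts of the mass and of the energy.

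## 4 Conclusion and Open Questions

The guarantee of [CMW23] for Laplace mixtures extends to the data density, in a weaker form, in dimensions two and three. It does not extend to any higher dimension.

**The Standard Threshold.** Do the upper bounds for $d=2,3$ also hold for the threshold that minimizes $\rho^2$-isoperimetry?

**Other Normalizations.** For an eigenfunction weighted by $\rho^p$ with $p>1$, the count in Section 3 suggests the critical dimension $(p+1)/(p-1)$. We have proved this only for $p=2$.

**Few Components.** Our examples use polynomially many components in $1/\varepsilon$. How many are necessary?

# Appendix

## A Useful Tools

Rounding the centers of a Laplace mixture shows that
$$\rho(x)\approx\sum_{z\in Z}w_ze^{-|x-z|}$$
for a finite set $Z\subset\mathbb Z^d$. From now on, *center* means an element of $Z$.

Write $f_z$ for a median of $f$ on the ball $B(z,1)$. For continuous functions the median is unique and commutes with continuous monotone maps. The Poincaré inequality on balls gives
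$$\sum_{y,z\in Z,\ |y-z|=1}\min(w_y,w_z)^2(f_y-f_z)^2\lesssim\|\rho\nabla f\|^2.\tag{A.1}$$

**Lemma A.1.** *For $p\in\{1,2\}$ and $\rho f\in L^p$,*
$$\int\rho^p|f|^p\lesssim\int\rho^p|\nabla f|^p+\sum_zw_z^p|f_z|^p.$$
*For $p=1$ this includes functions of bounded variation. In particular, if $Z(S)$ is the set of centers $z$ for which $S$ covers more than half of $B(z,1)$, then*
$$\rho(S)\lesssim\operatorname{Per}(S)+\sum_{z\in Z(S)}w_z.\tag{A.2}$$

*Proof.* Let $\hat\rho=\sum_zw_z\exp(-\sqrt{1+|x-z|^2})\approx\rho$. For constants $R,C$ depending on $d$, differentiation gives
$$|\nabla\hat\rho|\le\hat\rho,\qquad\Delta\hat\rho\ge\tfrac12\hat\rho-CV,\qquad\text{where }V=\sum_zw_z1_{B(z,R)}.$$
Integration by parts gives $\int|f|^p\hat\rho^{p-1}\Delta\hat\rho\le p\int\hat\rho^p|f|^{p-1}|\nabla f|$. By Hölder's inequality,
$$\|\rho f\|_p\lesssim\|\rho\nabla f\|_p+\|Vf\|_p.\tag{A.3}$$
The balls $B(z,R)$ have bounded overlap, and $w_z\lesssim\rho$ on each. Applying the Poincaré inequality to $f-f_z$ on each ball finishes the proof. ∎

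**Lemma A.2.** *There are $\kappa,\lambda_0\in(0,1)$, depending only on $d$, with the following property. If $\lambda\le\lambda_0$, then a Shi–Malik eigenfunction exists, and every such eigenfunction has $\rho u\in L^1$. If $\xi>0$ is bounded and $|\nabla\xi|\le\kappa\xi$, then for every $t$,*
$$\|\rho\xi(u-t)_+\|^2\lesssim\sum_zw_z^2\xi(z)^2(u_z-t)_+^2+\lambda^2t^2\int_{u>t}\rho^2\xi^2.\tag{A.4}$$

Adding (A.4) for $(u,t)$ and $(-u,-t)$ gives a two-sided version for $u-t$, which we also use.

*Proof.* The last term of (A.3) is compact relative to the energy norm, by Rellich's theorem. The essential spectrum is therefore bounded below by a positive constant, which proves existence.

For $F=(u-t)_+$, identity (2.1) gives
$$\|\rho\nabla(\xi F)\|^2\le(\kappa^2+\lambda)\|\rho\xi F\|^2+\lambda|t|\,\|\rho\xi F\|\Big(\int_{u>t}\rho^2\xi^2\Big)^{1/2}.$$
Insert this into Lemma A.1 for $\xi F$ and absorb the small terms to obtain (A.4).

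Finally, take $t=0$ and $\xi=e^{\kappa\min(|x|,r)}$, and let $r\to\infty$. This shows $e^{\kappa|x|}\rho u\in L^2$, so $\rho u\in L^1$. ∎

## B Laplace Mixtures with No Good Threshold Cut

We prove Theorem 1.6. Section B.1 gives the construction. Section B.2 deduces the theorem from three lemmas. Section B.3 collects basic estimates, and Sections B.4–B.6 prove the three lemmas.

### B.1 Notation and Construction

Put $\alpha=(\beta-1)/2\in(\frac12,1)$ and $\theta=1-\alpha$. We choose a large even integer $D$, then a large integer $k_0$, and finally let $K$ be large. Implicit constants depend on $d$ and $\beta$, and on other parameters only when indicated. A term $o(1)$ tends to zero as the scale under discussion grows, for fixed $D$ and uniformly in $k_0$ and $K$. Choosing $k_0$ large makes these terms small wherever we use them.

**The spine.** Let $\sigma(s)=\min(s,2N-s)$, and define
$$\rho_0(x)=\frac1N\sum_{s\in[1,2N-1]\cap N^{-1}\mathbb Z}\sigma(s)^{-\alpha}e^{-|x-se_1|}.$$
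For the purposes of Appendix A, its centers are the points $se_1$ with integer $s\in[1,2N-1]$ and weights $\sigma(s)^{-\alpha}$.

**Branching numbers.** Set $M_j=4^j$ if $d=2$, and $M_j=8^j$ if $d=3$. If $d\ge4$, start with $M_0=1$. Set $M_j=16M_{j-1}$ when $8M_{j-1}<8^j(j+1)^6$, and $M_j=8M_{j-1}$ otherwise. Then $M_j\approx8^j(j+1)^6$.

**Cells.** A cell of generation $j$ is a cube of side $\ell_j$. Its $+$ and $-$ *terminals* are the midpoints of its left and right faces in the $x_1$ direction. A cell of generation $0$ has side $2D$, and its terminals are called *leaves*.

For $j\ge1$, put $h=D(j+1)$, $\ell=\ell_{j-1}$ and $\ell_j=2\ell+7h$. Thus $\ell_j\approx D2^j$. Inside $[0,\ell_j]^d$ there are $2^d$ positions for children of generation $j-1$:

- In the first coordinate, a child occupies $[2h,2h+\ell]$ or $[5h+\ell,5h+2\ell]$.
- In every other coordinate, it occupies $[3h,3h+\ell]$ or $[4h+\ell,4h+2\ell]$.

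Fill any $M_j/M_{j-1}$ of these positions.

Join the $+$ terminal of the cell to the $+$ terminals of its children by a lattice tree, as follows. Connect each of these terminals by a segment of length $h$ to one of the hyperplanes $x_1=h$ and $x_1=4h+\ell$. Within each hyperplane, join the endpoints inside $[3h,4h+2\ell]^{d-1}$. Join the two hyperplanes by a bridge that rises within them to $x_2=5h+2\ell$ and crosses at that height.

Join the $-$ terminals in the same way, using the hyperplanes $x_1=3h+\ell$ and $x_1=6h+2\ell$ and a bridge at $x_2=2h$. Both trees can be chosen with total length $O(\ell_j)$. Their new vertices have generation $j$. In the plane, they are two interlocking combs.

**Gadgets.** For each $k_0\le k<K$, let $n$ be the largest integer with $\ell_n\le2^{k-1}$. Center a generation $n$ cell at $3\cdot2^{k-1}e_1+(-1)^k2^{k-1}e_2$. Put
$$a_k=\tfrac78\,2^k,\qquad b_k=\tfrac98\,2^{k+1}.$$
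Join $a_ke_1$ to the $+$ terminal and $b_ke_1$ to the $-$ terminal, moving first in direction $x_2$ and then in direction $x_1$. These two paths also have generation $n$.

We obtain trees $T^+$ and $T^-$, rooted on the spine, with $M_n$ leaves each. Together they form the *gadget of scale $k$*. At each non-root vertex of generation $j$, place a Laplace component of weight
$$w(j)=\omega\mu_j(2^jM_j)^{1/2},\qquad\mu_j=\min(j+1,\sqrt k),\qquad\omega=2^{\theta k}\gamma_k/M_n.$$

If $y\in T^+$ and $z\in T^-$, and $j$ is the larger of their generations, then
$$|y-z|\ge D(j+1)/2.\tag{B.1}$$
Indeed, distinct generation $j$ cells are at least $h$ apart, as are the two new trees within one cell. A new tree comes within $h$ of a child only along the segment to its terminal. Inside that child, vertices of the other sign are at least $Dj$ from the corresponding face. The last observation also applies to the paths from the roots.

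**The plateau.** From $\frac34Ne_1$, run a path of length $N$ in direction $(-1)^Ke_2$, with weight $N^{-9}$ at each new vertex. Beyond its end, attach the corner of an $L\times L$ grid in the $x_1x_2$-plane, where $L=\lfloor N^{\beta/2}/K^2\rfloor$. Give each grid vertex weight $N^{-10}$. The path and grid form the *plateau*, which has scale $K$. Its purpose is to supply the very sparse cut in part (1).

**The mixture.** Add the images of all gadgets and of the plateau under $\iota(x)=2Ne_1-x$. Let $\rho$ be the sum of $\rho_0$ and all these components. Then $\rho\circ\iota=\rho$.

We call gadgets and plateaus *appendages*. Distinct appendages of scales $k,k'$ are at distance $\gtrsim2^{\max(k,k')}$. To check this, note that gadgets on the same side of the spine have separated $x_1$-ranges, and the plateau paths pass through gaps between these ranges. All roots are separated, and near the spine each appendage consists only of perpendicular segments.

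### B.2 Proof of the Lower Bound

Section B.3 shows that $\lambda\lesssim N^{-\beta}$, so an eigenfunction exists. Let $u$ be any eigenfunction with $\|\rho u\|=1$. Abbreviate $u_{se_1}$ to $u(s)$, and choose the sign so that $u(1)\ge u(2N-1)$. The eigenfunction $-u\circ\iota$ obeys the same conventions. Put
$$\tau_k=\lambda2^{\beta k}.$$

**Lemma B.1 (Maximum Principle).** *On an appendage of scale $k$, every $u_z$ lies within $o(\tau_k)$ of the interval spanned by the values at its roots.*

**Lemma B.2 (Voltage Drop).** *If $a,b$ are integers with $2^{k_0-1}\le a\le N$ and $\frac98a\le b<2N$, then $u(a)-u(b)\gtrsim\lambda b^\beta$.*

**Lemma B.3 (Leaves Follow Their Root).** *In the unreflected gadget of scale $k$,*
$$\frac1{M_n}\sum_{z\text{ leaf of }T^+}(u_z-u(a_k))^2\lesssim\big(D^2e^{-\kappa D/4}+o(1)\big)\tau_k^2.$$
*The same holds for $T^-$ and $b_k$.*

We also need the total weight of a gadget. Generation $j$ has $O(D2^jM_n/M_j)$ vertices, so
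$$\sum_{z\text{ in the gadget}}w_z\lesssim D\,2^{\theta k}\gamma_k\sum_{j\le n}\mu_j(8^j/M_j)^{1/2}\lesssim D\,2^{\theta k}.\tag{B.2}$$
Here the sum over $j$ is $O(2^{k/2}\sqrt k)$ for $d=2$, $O(k^{3/2})$ for $d=3$, and $O(1)$ for $d\ge4$.

*Proof (of Theorem 1.6).* **Part (1).** Let $Z'$ consist of all centers outside one plateau grid, and put $f=\min(1,(\operatorname{dist}(x,Z')-100K)_+)$. Only $O(K^2)$ centers lie at distance less than $100K$ from the support of $\nabla f$, and they all belong to the grid. The other centers contribute $O_D(N^{-20})$ to $\int\rho|\nabla f|$. Thus $\int\rho|\nabla f|\lesssim K^2N^{-10}$.

Each set $\{f>t\}$ with $0<t<1$ has mass $\approx L^2N^{-10}$. The coarea formula gives $\Phi_\rho\lesssim K^2/L^2\lesssim K^6N^{-\beta}$.

**Part (2).** The total mass is $O_D(N^\theta)$ by (B.2). For $s\in[N/2,N]$, the spine puts mass $\gtrsim N^\theta$ on each side of $\{x_1=s\}$. The average perimeter of these hyperplanes is $O_D(N^{\theta-1})$.

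**Part (3).** Let $S$ be a threshold cut at level $t$. Replacing $u$ by $-u\circ\iota$ and $S$ by $\iota(S^c)$ if necessary, assume $t\ge u(N)$. Every $z\in Z(S)$ has $u_z\ge t$. Lemmas B.1 and B.2 therefore imply:

> $(\ast)$ If $2^{k_0}\le a\le N$ and $t\ge u(a)$, then every center in $Z(S)$ lies on the spine before $2a$, or on an appendage with a root before $2a$.

Suppose first that $t\le u(2^{k_0})$. Choose $k\in[k_0,K-1]$ with $u(2^{k+1})\le t\le u(2^k)$. By $(\ast)$, (A.2) and (B.2),
$$\rho(S)\lesssim_D\operatorname{Per}(S)+2^{\theta k}.$$

Lemma B.2 gives $u(a_k)\ge t+c\tau_k$ and $u(b_k)\le t-c\tau_k$, with $c$ independent of $D$. Choose $D$ and then $k_0$ large. By Lemma B.3 and Markov's inequality, at least $M_n/2$ cells of generation $0$ have $u_z>t$ at their $+$ leaf and $u_z<t$ at their $-$ leaf.

Take the ball of radius $D+1$ about the midpoint of such a cell. Both $S$ and $S^c$ have volume $\gtrsim1$ in this ball, and $\rho\gtrsim_D\omega$ there. The balls have bounded overlap. The relative isoperimetric inequality gives
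$$\operatorname{Per}(S)\gtrsim_D\omega M_n=2^{\theta k}\gamma_k.$$
Hence $\Phi_\rho(S)\ge\operatorname{Per}(S)/\rho(S)\gtrsim_D\gamma_k\ge\gamma_K$.

Now suppose that $t>u(2^{k_0})$. By $(\ast)$, the set $Z(S)$ lies in a fixed ball and has total weight $O_{D,k_0}(1)$. If $Z(S)$ is empty, (A.2) gives $\Phi_\rho(S)\gtrsim1$. Otherwise $S$ covers more than half of a unit ball in this region, and at most half of $B(2^{k_0}e_1,1)$. Relative isoperimetry gives $\operatorname{Per}(S)\gtrsim_{k_0}1$, and (A.2) gives $\Phi_\rho(S)\gtrsim_{D,k_0}1$. ∎

### B.3 Basic Estimates

**Weights.** The weights $w(j)$ increase with $j$. Substitution in each of the three cases gives
$$w(n)\lesssim_Dk^{-1/2}2^{-\alpha k},\qquad\omega^2M_n\gtrsim_Dk^{-6}2^{-\beta k}.\tag{B.3}$$
The sum of squared weights over a generation $j$ vertex and its descendants is at most a constant times
$$\sum_{i\le j}\frac{M_j}{M_i}D2^iw(i)^2\lesssim D2^jw(j)^2\lesssim2^kw(j)^2.\tag{B.4}$$
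Thus a gadget has $\sum w_z^2=o(2^{(1-2\alpha)k})$. A plateau has $\sum w_z^2\lesssim N^{-17}$.

Cauchy–Schwarz gives $(\sum w_ze^{-|x-z|})^2\lesssim\sum w_z^2e^{-|x-z|}$. It follows that $\|\rho\|\approx1$, and that for $1\le r\le7N/4$,
$$\int_{r/8\le x_1\le r}\rho^2\lesssim r^{1-2\alpha},\qquad\int_{r/8\le x_1\le r}(\rho-\rho_0)^2=o(r^{1-2\alpha}).\tag{B.5}$$
Truncate $N-x_1$ to the range $[-N/2,N/2]$. This test function has mean zero by symmetry, and (B.5) shows that $\lambda\lesssim N^{1-2\alpha}/N^2=N^{-\beta}$.

**Lemma B.4.** *Let $G$ be an appendage of scale $k$. If $f_z=0$ at its roots, then*
$$\sum_{z\in G}w_z^2f_z^2\lesssim k^{-2}2^{\beta k}\|\rho\nabla f\|^2.\tag{B.6}$$
*If $f_z=0$ at the root of a gadget tree, then*
$$\omega^2\sum_{z\text{ leaf of that tree}}f_z^2\lesssim D\|\rho\nabla f\|^2.\tag{B.7}$$

*Proof.* In a tree, write $z'$ for the parent of $z$. Telescoping $f_z^2$ from the root and using (B.4) gives
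$$\sum w_z^2f_z^2\lesssim2^k\sum w_z^2|f_z-f_{z'}|\,(|f_z|+|f_{z'}|).$$
Degrees are bounded and $w_z\le w_{z'}$. Cauchy–Schwarz and (A.1) prove (B.6) for gadgets, with the smaller factor $4^k$.

For a plateau, use the conductances in (A.1). The effective resistance between two vertices of a unit-conductance $L\times L$ grid is $O(\log L)$. Hence $f_z^2/\|\rho\nabla f\|^2$ is $O(N^{19})$ on the path and $O(N^{20}\log L)$ on the grid. Summing gives the factor $O(N^2+L^2\log L)=O(N^\beta/K^3)$.

For (B.7), let $j(y)$ be the generation of $y$. Apply Cauchy–Schwarz along the path from the root to a leaf $z$:
$$f_z^2\le\Big(\sum_y\frac{M_{j(y)}}{w_y^2}\Big)\Big(\sum_y\frac{w_y^2}{M_{j(y)}}(f_y-f_{y'})^2\Big).$$
The first factor is $\lesssim D\omega^{-2}\sum_{j\le n}\mu_j^{-2}\lesssim D\omega^{-2}$. Each $y$ lies on at most $M_{j(y)}$ such paths. Sum over the leaves and use (A.1). ∎

**Lemma B.5.** *If a lattice path of centers joins $y$ to $z$, then $|u_y-u_z|\lesssim\lambda\sum_{v\text{ on the path}}w_v^{-2}$.*

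*Proof.* Assume $\delta=u_y-u_z>0$, and put $f=\min((u-u_z)_+,\delta)$. Then $\|\rho\nabla f\|^2=\lambda\int\rho^2uf\lesssim\lambda\delta$. By Cauchy–Schwarz and (A.1), $\delta^2=(f_y-f_z)^2\lesssim\lambda\delta\sum w_v^{-2}$. ∎

In particular,
$$|u(s+1)-u(s)|\lesssim\lambda\sigma(s)^{2\alpha},\qquad|u(s)-u(1)|\lesssim\lambda s^\beta,\qquad|u(s)|\lesssim1.\tag{B.8}$$
The last bound also uses $|u(1)|\lesssim\|\rho u\|=1$.

**Far centers.** Suppose $\sigma(a)\approx2^k$ and $|t-u(a)|\lesssim\tau_k$. Any center $z$ is joined to $ae_1$ by a path whose length and inverse weights are polynomial in $2^k+|z-ae_1|$. Lemma B.5 gives
$$w_z|u_z-t|\lesssim_D\lambda(2^k+|z-ae_1|)^C.$$
Now suppose that $\xi(z)\le e^{-\kappa|z-ae_1|/2}$ whenever $|z-ae_1|\ge4^k$. Call $z$ *far* if $\xi(z)\le\exp(-\kappa2^{k/2})$. For large $k$,
$$\sum_{z\text{ far}}w_z^2\xi(z)^2(u_z-t)^2\le\lambda^2\nu,\qquad\text{where }\nu=\exp(-2^{k/3}).\tag{B.9}$$

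### B.4 Proof of the Maximum Principle

*Proof (of Lemma B.1).* We prove the upper bound. The same argument applies to $-u$.

Let $G$ be the appendage, let $r=2^{k/2}$, and put $\delta(x)=\operatorname{dist}(x,G)$. Let $t_0$ be the largest value of $u(s)$ at spine centers with $\delta\le2r$. These centers are within $2r$ of a root. By (B.8), $t_0$ exceeds the largest root value by at most $o(\tau_k)$.

For $t\in[t_0,t_0+\tau_k]$, define
$$F=(u-t)_+,\qquad\chi=e^{-\kappa(\delta-r)_+},\qquad\xi=e^{-\kappa|\delta-r|},\qquad v(t)=\int_{u>t}\rho^2\chi^2.$$
Every center either has $F_z=0$ or is far for $\xi$. Since $|\nabla\chi|\le\xi\le\chi$, estimates (A.4) and (B.9) give $\|\rho F\nabla\chi\|^2\lesssim\lambda^2(v(t)+\nu)$. With $X=\|\rho\chi F\|$, identity (2.1) now gives
$$\|\rho\nabla(\chi F)\|^2\lesssim\lambda^2(v(t)+\nu)+\lambda X^2+\lambda X\sqrt{v(t)}.$$

Every center outside $G$ either has $F_z=0$ or is far for $\chi$, and $F_z=0$ at the roots. Put $\Lambda=k^{-2}2^{\beta k}$. Lemma A.1, (B.6) and (B.9) give
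$$X^2\lesssim\Lambda\|\rho\nabla(\chi F)\|^2+\lambda^2\nu.$$
Since $\lambda\Lambda\lesssim k^{-2}$, we can combine the last two displays and absorb terms. The result is $X^2\lesssim(\lambda\Lambda)^2(v(t)+\nu)$. For a suitable constant $C$, Chebyshev's inequality yields
$$v(t+C\lambda\Lambda)\le\tfrac12(v(t)+\nu).$$

Iterate $\lceil k^{3/2}\rceil$ times, starting at $t_0$. We reach a level $t=t_0+O(k^{-1/2}\tau_k)$ with $v(t)\lesssim2^{-k^{3/2}}$. A center $z\in G$ with $u_z>t$ would force $v(t)\gtrsim w_z^2\ge2^{-O(k)}$. This is impossible for large $k$. ∎

### B.5 Proof of the Voltage Drop

**Claim B.6.** *For $1\le r\le7N/4$,*
$$\int_{x_1\le r}\rho^2(u-u(1))^2\lesssim\lambda^2r^{2\beta+1-2\alpha}.\tag{B.10}$$
*For $1\le r\le3N/2+1$,*
$$\int_{r/4\le x_1\le r}\rho^2|\nabla u|^2\lesssim\lambda^2r^\beta.\tag{B.11}$$
*Finally, $\int\rho^2u\eta\gtrsim1$ whenever $0\le\eta\le1$, $\eta=1$ on $\{x_1\le2\}$, and $\eta=0$ on $\{x_1\ge7N/4\}$.*

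*Proof.* Lemma B.1 and (B.8) give $|u_z-u(1)|\lesssim\lambda z_1^\beta$ on the spine and gadgets, and $|u_z-u(1)|\lesssim\lambda N^\beta$ on the plateaus. Apply the two-sided form of (A.4) with $t=u(1)$ and $\xi=e^{-\kappa(x_1-r)_+}$. The plateaus, the centers with $z_1>15N/8$, and the last term of (A.4) contribute $O(\lambda^2)$. Among the other centers, those with $z_1\approx2^i$ have $\sum w_z^2\lesssim2^{(1-2\alpha)i}$. Summing over $i$ proves (B.10).

For (B.11), apply (2.1) with $F=u-u(1)$. Use a cutoff equal to $1$ for $x_1\in[r/4,r]$, supported in $[r/7,8r/7]$, with gradient $O(1/r)$. By (B.5) and (B.10), the two terms on the right are $O(\lambda^2r^\beta)$ and $O(\lambda^2r^2)$.

At $r=7N/4$, the right side of (B.10) is $O(N^{1-2\alpha})$, which tends to zero. The reflected estimate also holds. Thus $u$ is close in $L^2(\rho^2)$ to $u(1)$ on $\{x_1<N\}$ and to $u(2N-1)$ on $\{x_1>N\}$. These halves have equal $\rho^2$-mass. Since $u$ has mean zero and norm one, our sign convention gives $u(1)\gtrsim1$. Using (B.10) again, $\int\rho^2u\eta=u(1)\int\rho^2\eta+O(N^{1/2-\alpha})\gtrsim1$. ∎

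*Proof (of Lemma B.2).* We first treat $a\ge2^{k_0-1}$ and $\frac98a\le b\le\min(2a,3N/2)$. Put $k=\log_2a$ and $H=\log k$. Write $x=(x_1,y)$, and define
$$\varphi(y)=\int_{\mathbb R}e^{-|(s,y)|}\,ds,\qquad\tilde\rho(x)=\sigma(x_1)^{-\alpha}\varphi(y)1_{|y|\le H}$$
on the slab $\Sigma=\{a-1\le x_1\le b+1\}$.

In this slab, $\rho_0/\tilde\rho\to1$ uniformly for $|y|\le H$. This is because $\rho_0$ is a Riemann sum of mesh $1/N$, and $\sigma(s)/\sigma(x_1)\to1$ for $|s-x_1|\le\sqrt a$. Also, $\rho_0\lesssim a^{-\alpha}e^{-|y|/2}$ throughout the slab. Together with (B.5), these facts give
$$\tilde\rho\lesssim\rho,\qquad\|\rho-\tilde\rho\|_{L^2(\Sigma)}=o(a^{1/2-\alpha}).$$

Let $q(x_1)$ equal $1$ on $[a,b]$, vanish outside $[a-1,b+1]$, and be linear in between. Test the eigenfunction equation with $\int_{x_1}^\infty q\sigma^{2\alpha}$, whose maximum is $\approx a^\beta$. Claim B.6 gives
$$-\int\rho^2\sigma^{2\alpha}q\,\partial_1u\gtrsim\lambda a^\beta.$$
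By (B.11), replacing $\rho^2$ with $\tilde\rho^2$ changes the left side by at most a constant times
$$a^{2\alpha}\|\rho-\tilde\rho\|_{L^2(\Sigma)}\|\rho\nabla u\|_{L^2(\Sigma)}=o(\lambda a^\beta).$$
The function $\tilde\rho^2\sigma^{2\alpha}$ does not depend on $x_1$. Integrating by parts, we obtain
$$U_a-U_b\gtrsim\lambda a^\beta.$$
Here $U_a$ and $U_b$ are the $\varphi^2$-weighted averages of $u$ over $[a-1,a]\times\{|y|\le H\}$ and $[b,b+1]\times\{|y|\le H\}$.

To compare $U_a$ with $u(a)$, use the two-sided form of (A.4) with $t=u(a)$ and $\xi=e^{-\kappa(|x-ae_1|-2H)_+}$. The contributions are as follows.

- Spine centers within $a/8$ of $ae_1$ contribute $O(H^3\lambda^2a^{2\alpha})$, by (B.8).
- Appendage centers within that distance contribute $O_D(H^dk^{-1}\lambda^2a^{2\beta-2\alpha})$, by (B.3) and Lemma B.1.
- The remaining centers are far. Together with the last term of (A.4), they contribute $O(\lambda^2)$.

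Thus $\|\rho\xi(u-u(a))\|=o(\lambda a^{\beta-\alpha})$. Since $\rho\gtrsim a^{-\alpha}\varphi$ on the averaging region, $U_a=u(a)+o(\lambda a^\beta)$. The same argument applies at $b$. This proves the bound in the initial range.

Splitting a longer interval into intervals with endpoint ratios in $[9/8,2]$ proves the lemma for all $b\le3N/2$. For $b>3N/2$, apply this result to $-u\circ\iota$, and use (B.8) on the last $2^{k_0}$ centers. We get $u(b)\le u(9N/8)+O_{k_0}(\lambda)$. Since $u(a)-u(9N/8)\gtrsim\lambda N^\beta$, the lemma follows for large $K$. ∎

### B.6 Proof that Leaves Follow Their Root

*Proof (of Lemma B.3).* For a gadget vertex $z$ of generation $j$, put $r_z=D(j+1)/8$. For this purpose, assign generation $n$ to the roots. Define
$$F=u-u(a_k),\qquad\chi(x)=\max_{z\in T^+}\min\big(1,(r_z+1-|x-z|)_+\big).$$
Then $\chi=1$ on $B(z,1)$ for all $z\in T^+$. Let $\Gamma$ be the support of $\nabla\chi$. By (B.1), $\Gamma$ is at distance at least $r_z$ from every vertex $z$ of either tree.

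Put $\xi=e^{-\kappa\operatorname{dist}(x,\Gamma)}$, so that $\|\rho F\nabla\chi\|\le\|\rho\xi F\|$. We bound the latter using the two-sided form of (A.4).

On the gadget, $|F_z|\lesssim\tau_k$ by Lemma B.1 and (B.8). For large $D$, its non-root centers contribute at most a constant times
$$\tau_k^2\sum_j\frac{M_n}{M_j}D2^jw(j)^2e^{-\kappa D(j+1)/4}\le D\omega^2M_n\tau_k^2\sum_j4^j(j+1)^2e^{-\kappa D(j+1)/4}\lesssim De^{-\kappa D/4}\omega^2M_n\tau_k^2.$$
A spine center $se_1$ is at distance at least $c|s-a_k|-Dk$ from $\Gamma$. By (B.8) and (B.9), the spine contributes $O_D(k^3\lambda^22^{2\alpha k})$. Centers of other appendages are far. They and the last term of (A.4) contribute $O(\lambda^2)$.

The cutoff $\chi$ is supported where $2^{k-1}\le x_1\le3\cdot2^k$. Therefore (B.5), (B.8) and (B.10) give
$$\lambda\int\rho^2\chi^2|uF|\lesssim\lambda\tau_k2^{(1-2\alpha)k}=\lambda^24^k.$$

By (B.3), $\omega^2M_n\tau_k^2\gtrsim_Dk^{-6}\lambda^22^{\beta k}$. Since $\beta>2>2\alpha$, every contribution except that of the gadget is $o(\omega^2M_n\tau_k^2)$. Identity (2.1) now gives
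$$\|\rho\nabla(\chi F)\|^2\lesssim\big(De^{-\kappa D/4}+o(1)\big)\omega^2M_n\tau_k^2.$$
Apply (B.7) to $\chi F$. The proof for $T^-$ is the same. ∎

## C Proof of the Cheeger Inequality in Three Dimensions

We use the notation of Section 2.1. Since $\Psi(u)\lesssim1$, we may assume that $\lambda$ is small in terms of $\eta$. Set
$$P=\lceil(\log1/\lambda)^6\rceil,\qquad J=\Big\lfloor\frac{\log1/\lambda}{6\log P}\Big\rfloor,\qquad L=P^J\le\lambda^{-1/6}.$$

Fix a lattice cube $Q_0$ of side $L$ with $m(11Q_0)>0$, and scale $u$ so that $m(11Q_0)=L^3$. For $0\le j\le J$, enlarge $Q_0$ by $P^j$ on every side. Let $\mathcal Q_j$ be the tiling of this enlarged cube by cubes of side $P^j$. Define
$$A_j=L^{-3}\sum_{Q\in\mathcal Q_j}\big(|Q|\,e(Q)\big)^{1/2}.$$
By Cauchy–Schwarz, $A_j$ is nondecreasing in $j$, and $\int_{Q_0}g\le L^3A_0$. Lemma 2.1 gives $e(3Q_0)\lesssim L^3$, and so $A_J\lesssim1$.

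**Lemma C.1.** *For $1\le n\le i\le J$, we have $A_{i-n}\lesssim P^{-1/4}+n^{-3/4}A_i^{1/2}$.*

*Proof (of Theorem 1.7 for $d=3$).* Fix an integer $r$ and take $n=\lfloor J/r\rfloor$. Then $P^{-1/4}\le n^{-3/2}$. Applying Lemma C.1 a total of $r$ times gives $A_0\lesssim_rn^{-\frac32(1-2^{-r})}$. Choose $r$ large in terms of $\eta$ and undo the scaling. We obtain
$$\int_{Q_0}g\lesssim_\eta(\log1/\lambda)^{-3/2+\eta}\,m(11Q_0).$$
This also holds when $m(11Q_0)=0$. Sum over a tiling by cubes $Q_0$ and apply (2.2). ∎

*Proof (of Lemma C.1).* Say that a unit cube $q$ has *type $j$* if $P^{2j-1}<p_q\le P^{2j+1}$. Let $m_j$ and $e_j$ be the restrictions of $m$ and $e$ to cubes of type $j$. Each unit cube has at most one type.

Fix $j<i$ and put $\ell=P^j$. Call $Q\in\mathcal Q_j$ *heavy* if $m(3Q)>P\ell^3/5$. The heavy cubes have total volume $O(L^3/P)$. By Cauchy–Schwarz and $e(3Q_0)\lesssim L^3$, they contribute $O(P^{-1/2})$ to $A_j$.

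Suppose $Q$ is not heavy. By Markov's inequality, there is a unit shell $\Sigma$ of $3Q\setminus Q$ on which each of $m,e,m_j,e_j$ is at most $5/\ell$ times its value on $3Q$. In particular, $p_q\le P\ell^2$ on $\Sigma$. Every unit cube of $\Sigma$ therefore either has type $j$ or satisfies $p_q\le\ell^2/P$.

Test the eigenfunction equation with $\chi u_+$, where $\chi$ falls from $1$ to $0$ across $\Sigma$. This gives
$$e(Q)\le\int_\Sigma\psi g+\lambda m(3Q)^2\le\Big(\frac{\ell^2}{P}m(\Sigma)e(\Sigma)\Big)^{1/2}+m_j(\Sigma)e_j(\Sigma)^{1/2}+\lambda m(3Q)^2.$$
Lemma 2.1 gives $e(3Q)\lesssim\ell^{-3}m(9Q)^2$. Also, $\ell^{3/2}\sqrt\lambda\le\lambda^{1/4}\le P^{-1/4}$. Multiply by $\ell^3$, take square roots, and use $\ell^{3/4}m^{3/4}\le\ell^3+m$. We find
$$(\ell^3e(Q))^{1/2}\lesssim P^{-1/4}\big(\ell^3+m(9Q)\big)+m_j(3Q)^{1/2}\big(\ell^3e_j(3Q)\big)^{1/4}.$$

Sum over $Q$ and apply Cauchy–Schwarz. Each $3Q$ consists of $27$ cubes of side $\ell$, all contained in cubes of $\mathcal Q_i$. Grouping them accordingly and applying Cauchy–Schwarz again gives
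$$A_j\lesssim P^{-1/4}+\sqrt{X_jY_j},$$
where
$$X_j=L^{-3}m_j(11Q_0),\qquad Y_j=L^{-3}\sum_{Q'\in\mathcal Q_i}\big(|Q'|\,e_j(Q')\big)^{1/2}.$$

Now sum over $i-n\le j<i$. Since the types are disjoint, $\sum X_j\le1$ and $\sum Y_j\le\sqrt n\,A_i$. Hence
$$nA_{i-n}\le\sum_jA_j\lesssim nP^{-1/4}+(\sqrt n\,A_i)^{1/2}.$$
Dividing by $n$ proves the lemma. ∎
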